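# Sharp Rates for the Projected Information Loss in Operationally Invariant Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Bayes rule of a classification problem is invariant to a group with maximal invariant $T$, Silva, Tobar, Vicuña and Cordova showed that a vanishing projected information loss $I(T;Y|U)$ makes a representation $U$ operationally sufficient. We ask how small this loss can be with $k$ cells, and whether the best encoders are invariant. With $M$ classes, invariant encoders have the usual quantization rate $k^{-2/(M-1)}$. We show that encoders that break the symmetry are faster. For softmax models with invariant scores and a temperature that varies along the orbits, the optimal loss is $e^{-\Theta(k)}$ for two classes, $\Theta(k^{-6})$ for three and $\Theta(k^{-3})$ for four. We determine the rate for every $M$. A logarithmic factor appears exactly at the Fibonacci numbers $M=5,13,34,\dots$, and the exponent exceeds the invariant one by a factor that tends to the square of the golden ratio. No smooth operationally invariant model in which $M$ decision regions meet transversally has a faster rate. Finally, the loss can be made exactly zero by a discrete encoder of finite entropy.

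## I. Introduction

A representation $U$ of an observation $X$ is information sufficient (IS) for a label $Y$ if $I(X;Y|U)=0$. Classification needs less, namely that $U$ preserve the minimum probability of error (MPE). This weaker property is operational sufficiency (OS).

Silva *et al.* [1] proposed an information criterion between the two. Suppose that a lossy statistic $T=\eta(X)$ is known to be OS. Their main example is a maximal invariant of a group that leaves the MPE rule unchanged. Then $I(T;Y|U_i)\to0$ implies that $\{U_i\}$ is asymptotically OS [1, Ths. 4 and 5]. They call $I(T;Y|U)$ the *projected information loss* and suggest using it to select representations. It differs from $I(X;Y|U)$ when the model is only *operationally* invariant, so that the decision is constant on each orbit but the posterior is not.

How much does this criterion save in encoder size? The obvious way to meet it is to quantize $T$, which gives an invariant encoder. For nondegenerate models this has the same rate as IS. We show that the criterion does save a power of $k$, and that the saving requires an encoder that is not invariant.

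### A. Contributions

An encoder that sees the position of $X$ on its orbit can pool points of high and low confidence. It can therefore give a cell exactly the same posterior on many orbits, and these orbits then contribute no projected loss. Operational invariance limits this freedom where decision regions meet. At distance $r$ from a junction of $J$ regions, the posterior on an orbit is confined to a box with sides of order $r,r^2,\dots,r^{J-1}$. These boxes determine the rate.

Theorem 1 gives the resulting lower bound for every smooth model with such a junction. Theorem 2 gives a matching construction when the posterior varies enough along the orbits. Theorem 3 shows that the same construction attains zero loss with finite entropy. Corollary 1 applies these results to softmax models with a varying temperature.

### B. Related Work

The optimal worst-case power law for the pure information loss is $k^{-2/(M-1)}$, by Tal [2] and Kartowsky and Tal [3]. Applying [3] to $T$ gives the best earlier bound on the projected loss that we know. When the posterior itself is invariant, as in [4], [5], the two losses coincide. Loss-dependent sufficiency is studied further in [6], [7]. The symmetry breaking in [8] concerns log-loss minimizers in restricted predictor classes for a fully invariant model, which is a different mechanism.

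In algorithmic fairness, the condition $I(T;Y|U)=0$ is called sufficiency, with $T$ a group attribute. It is known there that pooling high and low risks can preserve calibration [9], and Benger and Ligett [10] find optimal binary classifiers under this constraint. Here there is a continuum of groups, and the question is the number of cells.

We borrow several ideas. Writing a point as a barycenter of nearby codewords is the principle of dual quantization [11]. Our codebook is a covering for a slowly varying metric in the sense of Hörmander [12]. The algebra in Lemma 1 is the classical description of the vector fields tangent to the braid arrangement [13]. Theorem 3 is in the spirit of the finite-entropy constructions of Li and El Gamal [14].

### C. Organization

Sections II and III introduce the problem and the models. Section IV states the results, and Section V discusses their scope. The main proofs are in Section VI and the supporting ones are in the appendices.

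## II. Preliminaries

Let $X\in\mathbb R^d$ and $Y\in\{1,\dots,M\}$, with $M\ge2$. Let $T=\eta(X)$ be a Borel statistic that determines an MPE rule. We call the level sets of $\eta$ orbits, although the proofs use no group structure. The posteriors
$$p(x)=\mu_{Y|X}(\cdot|x),\qquad q(t)=\mathbb E[p(X)\mid T=t]$$
lie in the probability simplex $\Delta$. Logarithms are natural. The constants $c,C>0$ may depend on the model and may change from line to line. We write $\asymp$ for equality up to such constants.

### A. Representations of $X$

An encoder is a kernel $\alpha_u(x)=\mathbb P(U=u|X=x)$ on a finite or countable alphabet, with $U-X-Y$ a Markov chain. It is *invariant* if it depends on $x$ only through $\eta(x)$, and *deterministic* if it takes only the values $0$ and $1$. Our object is
$$\mathcal D_k=\inf\{I(T;Y|U): U\text{ takes at most }k\text{ values}\}.$$
We write $\mathcal D_k^{\rm inv}$ for the infimum over invariant encoders, and $\mathcal D_k^{\rm IS}$ for the infimum of $I(X;Y|U)$ over all $k$-cell encoders.

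### B. Projected Loss and Operation Loss

Put $v=\mathbb E[p(X)\mid T,U]$. For any codewords $z_u\in\Delta$,
$$I(T;Y|U)\le \mathbb E\,D(v\|z_U),\quad\text{with equality if } z_u=\mu_{Y|U}(\cdot|u). \tag{1}$$
Let $\ell$ denote the MPE. Since $(T,U)$ is OS, Pinsker's inequality gives the standard bound (compare [6])
$$\ell(\mu_{U,Y})-\ell(\mu_{X,Y})\le\sqrt{I(T;Y|U)/2}. \tag{2}$$

## III. Formalization and Basic Results

Let $H_J=\{s\in\mathbb R^J:\sum_y s_y=0\}$, and let $\Pi$ be the orthogonal projection onto $H_J$. Powers and polynomials of vectors are taken coordinatewise. The Euclidean norm is $|\cdot|$, the unit ball of $H_J$ is $B$, and $\operatorname{osc}v=\max_{y,y'\le J}|v_y-v_{y'}|$.

**Definition 1.** The model has a *$J$-fold junction*, $2\le J\le M$, if the following holds after relabeling the classes. There are a measurable set $N$ of values of $T$, a radius $r_0>0$ and a measurable map $s:N\to r_0B\subset H_J$ such that:

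- **(J1)** $\mathbb P(T\in N,\ s(T)\in A)\ge c\operatorname{vol}(A)$ for all Borel $A\subset r_0B$.
- **(J2)** For each $x$ with $\eta(x)\in N$, there is a map $F_x:r_0B\to\mathbb R^J$ of $C^J$ norm at most $C$ with $(p_y(x))_{y\le J}=F_x(s(\eta(x)))$. For every $\sigma\in r_0B$, each index that maximizes $\sigma$ also maximizes $F_x(\sigma)$.
- **(J3)** $\operatorname{osc}q(t)\ge c|s(t)|$ for $t\in N$.

This describes a transversal meeting of $J$ decision regions in a smooth model. Indeed, suppose that $x=(t,w)$ in local coordinates, that $p$ is smooth in $t$ uniformly in $w$, and that the MPE rule is locally $\arg\max_y s_y(t)$ for a submersion $s$. Complete $s$ to coordinates $(s,t')$ and take $F_x(\sigma)=(p_y(\sigma,t',w))_{y\le J}$. Then (J2) is operational invariance, and (J3) says that the average posterior leaves the tie at first order.

**Definition 2.** The model is *rich* if:

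- **(R1)** $q=q(T)$ has a bounded density on $\Delta$, and $\min_y q_y\ge p_0$ for a constant $p_0>0$.
- **(R2)** There are bounded measurable functions $h_1,\dots,h_{M-1}$ with $\mathbb E[h_i(X)p(X)\mid T]=\Pi q^i$.
- **(R3)** The conditional law of $X$ given $T$ is almost surely nonatomic.

Condition (R2) says that reweighting an orbit can move its average posterior in the directions $\Pi q,\dots,\Pi q^{M-1}$. These directions preserve ties between classes. Condition (R3) serves only to remove randomization.

The benchmark is the following standard quantization estimate, proved in Appendix A.

**Proposition 1.** Under (R1), $\mathcal D_k^{\rm inv}\asymp k^{-2/(M-1)}$, and no invariant encoder with a countable alphabet has zero projected loss. If $p(X)$ satisfies (R1) in place of $q(T)$, then $\mathcal D_k^{\rm IS}\asymp k^{-2/(M-1)}$.

## IV. Interplay between Encoder Size and Projected Loss

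For $J\ge2$, let $a=a_J$ be the least positive integer with
$$a(a+J)\ge J^2-1. \tag{3}$$
Then $a\le J-1$, and $a\ge2$ when $J\ge3$. Call $J$ *exceptional* if equality holds in (3). This happens exactly when $5J^2-4$ is a square, that is, for the odd-indexed Fibonacci numbers $J=2,5,13,34,\dots$ [15]. For $J\ge3$ define
$$\gamma_J=\frac{2(J-1+2a)}{(a-1)(2J-2-a)},\qquad
R_J(k)=\begin{cases}k^{-\gamma_J}(\log k)^{\gamma_J+1},&J\text{ exceptional},\\ k^{-\gamma_J},&\text{otherwise.}\end{cases}$$

### A. The Main Results

**Theorem 1.** Suppose that the model has a $J$-fold junction. For all large $k$,
$$\mathcal D_k\ge c\,R_J(k)\ \text{ if }J\ge3,\qquad \mathcal D_k\ge e^{-Ck}\ \text{ if }J=2.$$

**Theorem 2.** Suppose that the model is rich. For all large $k$, there is a deterministic encoder with at most $k$ cells such that
$$I(T;Y|U)\le C\,R_M(k)\ \text{ if }M\ge3,\qquad I(T;Y|U)\le e^{-ck}\ \text{ if }M=2.$$

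**Theorem 3.** Every rich model has a deterministic encoder with a countable alphabet such that $H(U)<\infty$ and $I(T;Y|U)=0$.

### B. Application to Tempered Models

Call a model *tempered* if
$$p_y(X)=\frac{e^{\beta S_y}}{\sum_{y'}e^{\beta S_{y'}}},$$
with the following assumptions. The score $S=s(T)\in H_M$ is bounded and has a bounded density, which is bounded below by a positive constant near $0$. The inverse temperature $\beta=\beta(X)$ is independent of $T$ and has a nonatomic law on a compact subinterval of $(0,\infty)$.

The MPE rule is $\arg\max_y S_y$, so the decision is invariant while the confidence is not. For example, let $X=(S,W)$ with $W$ an independent standard Gaussian vector in the plane. Let the group rotate $W$, so that $T=(S,|W|)$, and let $\beta=2+\cos(\arg W)$.

**Proposition 2.** A tempered model is rich and has an $M$-fold junction. Its posterior $p(X)$ also satisfies (R1).

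The proof is in Appendix B. Combining the preceding statements gives the answer to our question.

**Corollary 1.** For every tempered model,
$$\mathcal D_k=e^{-\Theta(k)}\ \ (M=2),\qquad \mathcal D_k\asymp R_M(k)\ \ (M\ge3),$$
whereas $\mathcal D_k^{\rm inv}\asymp\mathcal D_k^{\rm IS}\asymp k^{-2/(M-1)}$.

| $M$ | Invariant encoders, or IS | Optimal projected loss |
|---|---|---|
| 2 | $k^{-2}$ | $e^{-\Theta(k)}$ |
| 3 | $k^{-1}$ | $k^{-6}$ |
| 4 | $k^{-2/3}$ | $k^{-3}$ |
| 5 | $k^{-1/2}$ | $k^{-2}\log^3k$ |
| 6 | $k^{-2/5}$ | $k^{-13/9}$ |
| 10 | $k^{-2/9}$ | $k^{-23/33}$ |
| 13 | $k^{-1/6}$ | $k^{-1/2}\log^{3/2}k$ |

Remarks on Corollary 1:

1. Let $\phi=(1+\sqrt5)/2$ and $\alpha=a_M/(M-1)$. For $M\ge3$,
$$\frac{\gamma_M}{2/(M-1)}>\frac{1+2\alpha}{\alpha(2-\alpha)}=\phi^2+\frac{(\phi\alpha-1)^2}{\alpha(2-\alpha)}.$$
By (3), $\alpha\to1/\phi$ as $M\to\infty$, and the left side tends to $\phi^2\approx2.618$.
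2. For large $k$, no invariant encoder is within a constant factor of the optimum, although both the decision and the reference statistic are invariant.
3. The range of $\beta$ may be arbitrarily short. If $\beta$ is constant, however, then $T$ is IS and $\mathcal D_k=\mathcal D_k^{\rm IS}$. The rate thus separates operational invariance from invariance of the posterior.
4. With three classes, (2) certifies an operation loss of $O(k^{-3})$ for every encoder within a constant factor of $\mathcal D_k$. For invariant encoders, (2) certifies only the order $k^{-1/2}$.

## V. Summary and Final Discussions

The projected criterion can be met with far fewer cells than IS, and its cost is set by the junctions of the decision regions. These are statements about the population criterion. Our encoders use the model, and we do not address learning them from samples. Nor are the lower bounds about OS itself, which the MPE rule attains with $M$ cells.

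For two classes we have not identified the constant in the exponent. For models that are not rich, or in which fewer than $M$ regions meet, Theorems 1 and 2 need not determine the rate.

## VI. Proofs of the Main Results

Put $\nu(j)=j(j+1)/2$ for $j\ge0$ and $\nu(j)=0$ for $j<0$. In Section VI-A we write $m=J-1$ and $a=a_J$. Afterwards we use the same notation with $J=M$. Set
$$\omega=\nu(a)+a(m-a)-m=\tfrac12(a-1)(2m-a),\qquad \theta_j=\frac{2}{m-j+2}.$$
Then $\gamma_J=(m+2a)/\omega$ for $J\ge3$. Expanding shows that, for $0\le j\le m$,
$$\theta_j\nu(j)-m\quad\text{has the sign of}\quad j(j+J)-(J^2-1). \tag{4}$$

### A. Proof of Theorem 1

We first show that near a junction the posterior is, to high order, a single scalar function applied to all the scores.

**Lemma 1.** Let $F$ be one of the maps in (J2). For each $s\in r_0B$ there is a polynomial $\varphi$ of degree at most $m$, with coefficients bounded by $C$, such that
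$$|F_y(s)-\varphi(s_y)|\le C|s|^J\qquad(y\le J),$$
where $F_y$ denotes the $y$-th coordinate of $F$.

*Proof.* Let $P_y$ be the Taylor polynomial of $F_y$ of degree $m$ at $0$. By (J2), $F_y=F_{y'}$ on the cone $\{\sigma_y=\sigma_{y'}=\max\sigma\}$. On each ray of this cone, $P_y-P_{y'}$ has degree at most $m$ and is $O(|\sigma|^{m+1})$, so it vanishes. The cone has nonempty interior in the hyperplane $\{\sigma_y=\sigma_{y'}\}$ of $H_J$. Hence $P_y=P_{y'}$ on that hyperplane.

Solve the system $\sum_{i=0}^m\varphi_i\sigma_y^i=P_y(\sigma)$, $y\le J$, by Cramer's rule. Each numerator vanishes on every hyperplane $\{\sigma_y=\sigma_{y'}\}$, because two rows coincide there. It is therefore divisible by the Vandermonde determinant. So the $\varphi_i(\sigma)$ are polynomials, and they solve the system for all $\sigma$.

These polynomials depend linearly on $(P_y)$, which lies in a bounded subset of a finite-dimensional space. They are thus uniformly bounded on $r_0B$. Taylor's theorem finishes the proof. ∎

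Let $\mathcal V(s)\subset\mathbb R^J$ be the set of vectors that satisfy the conclusion of Lemma 1 in place of $F(s)$, with the same constants. This set is compact and convex.

Fix an encoder with at most $k$ cells and put $z_u=\mu_{Y|U}(\cdot|u)$. Except inside divergences, we keep only the first $J$ coordinates of $v$ and $z_u$. By convexity, $v\in\mathcal V(s(T))$ almost surely on $\{T\in N\}$.

Let $G_r=\{s:r/2<|s|\le r\}$, where $r$ is dyadic and below a small constant. On $\{T\in N,\ s(T)\in G_r\}$ we have $\operatorname{osc}v\le Cr$. By (J3), we also have $\mathbb E[\operatorname{osc}v|T]\ge\operatorname{osc}q(T)\ge cr$. Hence, on this event, for a constant $c_1\in(0,1]$,
$$\mathbb P(\operatorname{osc}v\ge c_1r\mid T)\ge c_1. \tag{5}$$

Let $n(r)$ count the cells $u$ with $\operatorname{osc}z_u\in[c_1r/2,\,C_1r]$, where $C_1$ is a large constant. Each cell is counted at a bounded number of scales, so
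$$\sum_r n(r)\le Ck. \tag{6}$$

**Lemma 2.** There is $c_2>0$ such that, if
$$r^{a+1}\le\varepsilon\le c_1r^a/4\qquad\text{and}\qquad n(r)\le c_2\,r^{m-\nu(a)}\varepsilon^{a-m}, \tag{7}$$
then the event $\{T\in N,\ s(T)\in G_r\}$ contributes at least $c\,r^m\varepsilon^2$ to $\mathbb E\,D(v\|z_U)$.

*Proof.* Say that a codeword $z$ *serves* $s\in G_r$ if some $v'\in\mathcal V(s)$ has $\operatorname{osc}v'\ge c_1r$ and $\max_y|v'_y-z_y|\le\varepsilon$. Only codewords counted by $n(r)$ can serve a point of $G_r$.

Suppose that $z$ serves $s$, and let $\varphi$ be the polynomial associated with $v'$. Since $\operatorname{osc}v'\le2|\varphi'(0)|r+Cr^2$, we have $|\varphi'(0)|\ge c_1/4$. So $\varphi$ has a local inverse $\psi$ on an interval of fixed length around $\varphi(0)$, with uniformly bounded derivatives up to order $a+1$.

As $r^J\le r^{a+1}\le\varepsilon$, we have $z_y=\varphi(s_y)+O(\varepsilon)$, and hence $s_y=\psi(z_y)+O(\varepsilon)$. Expand $\psi$ to order $a$ at the first coordinate $z_1$ of $z$, and apply $\Pi$. This gives
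$$s\in\sum_{i=1}^a[-C,C]\,\Pi(z-z_1\mathbf 1)^i+C\varepsilon B .$$
The right side depends only on $z$. Its $i$-th segment has length $O(r^i)$, and $r^i\ge\varepsilon$. It is therefore covered by $C\prod_{i\le a}(r^i/\varepsilon)$ balls of radius $C\varepsilon$, and its volume is at most $Cr^{\nu(a)}\varepsilon^{m-a}$.

For small $c_2$, these sets together cover at most half of $G_r$. By (J1) and (5), the rest of $G_r$ yields an event of probability at least $cr^m$ on which $\max_y|v_y-z_{U,y}|>\varepsilon$. On that event Pinsker's inequality gives $D(v\|z_U)\ge2\varepsilon^2$. ∎

We conclude from (1) and Lemma 2 in three cases.

*Case 1: $J=2$.* By (6), $n(r)=0$ for some small dyadic $r\ge e^{-Ck}$. With $\varepsilon=c_1r/4$, the loss is at least $cr^3$.

*Case 2: $J\ge3$ is not exceptional.* Take $\varepsilon=c_1r^a/4$. The second condition in (7) becomes $n(r)\le cr^{-\omega}$. It holds for a dyadic $r\asymp k^{-1/\omega}$, since $n(r)\le k$. The loss is at least $cr^{m+2a}\asymp k^{-\gamma_J}$.

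*Case 3: $J\ge3$ is exceptional.* By (4), $\nu(a)=m(m-a+2)/2$. Hence $\gamma=\gamma_J=2/(m-a)$, and
$$r^{m-\nu(a)}\varepsilon^{a-m}=(r^m\varepsilon^2)^{-1/\gamma}.$$
Put $\zeta=c_3(\log k/k)^\gamma$ with $c_3\le1$, and at scale $r$ take $\varepsilon=(\zeta/r^m)^{1/2}$. The first condition in (7) reads
$$r^{m+2a+2}\le\zeta\le(c_1/4)^2r^{m+2a}.$$
For large $k$, it holds at $c\log k$ or more small dyadic scales, with $c$ independent of $c_3$. By (6), at least half of these scales have $n(r)\le Ck/\log k$. This is at most $c_2\zeta^{-1/\gamma}$ when $c_3$ is small. The shells $G_r$ are disjoint, so the loss is at least $c\,\zeta\log k\asymp R_J(k)$. ∎

### B. Proof of Theorem 2

We attach a convex body to each posterior, build a codebook and an encoder from these bodies, and then count the codewords.

#### 1) The bodies

For $q\in\Delta$ and $\varepsilon\ge0$, define the symmetric convex sets
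$$K(q)=\sum_{i=1}^m[-1,1]\,\Pi q^i,\qquad E_\varepsilon(q)=K(q)+\varepsilon B .$$
Let $V_j(q)$ be the largest absolute Vandermonde determinant formed from $j+1$ coordinates of $q$, with $V_0=1$.

**Lemma 3.** (i) For $0\le j\le m$, we have $\operatorname{vol}E_\varepsilon(q)\ge c\,V_j(q)\,\varepsilon^{m-j}$.

(ii) There is $\kappa_0>0$ such that, if $q,q'\in\Delta$ and $q'-q\in\kappa_0E_\varepsilon(q)$, then
$$\tfrac12E_\varepsilon(q)\subset E_\varepsilon(q')\subset 2E_\varepsilon(q).$$

*Proof.* (i) Fix $j+1$ coordinates that attain $V_j(q)$. The set $E_\varepsilon(q)$ contains $\Pi q,\dots,\Pi q^j$. It also contains $\varepsilon\Pi\mathbf e_y$ for each of the other $m-j$ coordinates $y$, where $\mathbf e_y$ is the standard basis vector. In $H_M$, these $m$ vectors have determinant $\pm V_j(q)\varepsilon^{m-j}/\sqrt M$. The set $E_\varepsilon(q)$ contains the cross-polytope that they generate.

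(ii) Write $q'=q+\kappa_0(P(q)+\varepsilon b)$, where $b\in B$ and $P$ is a polynomial of degree at most $m$ with bounded coefficients. For $i\le m$,
$$(q')^i-q^i=\kappa_0Q_i(q)+O(\kappa_0\varepsilon),$$
where $Q_i$ has bounded degree and coefficients, uniformly for $\kappa_0\le1$. Reducing $Q_i(\xi)$ modulo the monic polynomial $\prod_y(\xi-q_y)$ brings its degree to at most $m$ and keeps its coefficients bounded. Since $\Pi$ kills constants,
$$\Pi(q')^i-\Pi q^i\in C\kappa_0E_\varepsilon(q).$$
So the support functions of $E_\varepsilon(q')$ and $E_\varepsilon(q)$ differ by at most $mC\kappa_0$ times the latter. Choose $\kappa_0$ with $mC\kappa_0\le1/2$. ∎

Fix $\lambda\in(0,1]$. Define the continuous function $\varepsilon(q)$ and the body $E(q)$ by
$$\varepsilon(q)^2\operatorname{vol}E(q)=\lambda,\qquad E(q)=E_{\varepsilon(q)}(q). \tag{8}$$
The bodies $E(q)$ are bounded uniformly in $q$ and $\lambda$.

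Suppose that $q'\in\Delta$ and $q'-q\in\kappa_0E(q)$. By Lemma 3(ii), $\varepsilon(q)^2\operatorname{vol}E_{\varepsilon(q)}(q')$ lies between $2^{-m}\lambda$ and $2^m\lambda$. The volume increases with $\varepsilon$, so $\varepsilon(q')/\varepsilon(q)\in[2^{-m/2},2^{m/2}]$. With $\Gamma=2^{1+m/2}$, we obtain
$$\Gamma^{-1}E(q)\subset E(q')\subset\Gamma E(q). \tag{9}$$

#### 2) The codebook

Choose a constant $\kappa\in(0,\kappa_0/2]$ such that $4\kappa m\max_i\|h_i\|_\infty\le1$ and all vectors in all the sets $\kappa E(q)$ have norm at most $p_0/2$. Put
$$\delta=\frac{\kappa}{2\Gamma(1+\Gamma^2)},\qquad \Delta'=\{q\in\Delta:\min_yq_y\ge p_0/2\}.$$
Let $\mathcal Z\subset\Delta'$ be a maximal set for which the bodies $z+\delta E(z)$, $z\in\mathcal Z$, are pairwise disjoint. These bodies lie in $\Delta$. By (9), the integral of $1/\operatorname{vol}E(q)$ over each of them is at least $(\delta/\Gamma)^m$. Therefore
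$$|\mathcal Z|\le C\Phi/\lambda,\qquad\text{where }\ \Phi=\int_\Delta\varepsilon(q)^2\,dq. \tag{10}$$

**Lemma 4.** If $q\in\Delta$ and $\min_yq_y\ge p_0$, then $q$ lies in the convex hull of $\mathcal Z\cap(q+2\kappa E(q))$.

*Proof.* Take any $q'\in q+\kappa E(q)$, so that $q'\in\Delta'$. By maximality, $q'+\delta E(q')$ meets $z+\delta E(z)$ for some $z\in\mathcal Z$. Applying (9) twice at a common point gives $E(z)\subset\Gamma^2E(q')$. Hence
$$z-q'\in\delta(1+\Gamma^2)E(q')\subset\tfrac\kappa2E(q).$$

If the lemma failed, some nonzero linear form $f$ would satisfy $f(z-q)\le0$ on $\mathcal Z\cap(q+2\kappa E(q))$. Normalize it so that $\max_{E(q)}f=1$, and choose $q'\in q+\kappa E(q)$ with $f(q'-q)=\kappa$. The codeword just found lies in $q+2\kappa E(q)$ and has $f(z-q)\ge\kappa/2$, a contradiction. ∎

#### 3) The encoder

Enumerate $\mathcal Z=\{z_u\}$. For $q=q(T)$, Lemma 4 gives finitely supported probability weights $w_u$ with $q=\sum_uw_uz_u$. Whenever $w_u>0$, we can write
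$$z_u-q=\sum_{i=1}^mb_{u,i}\,\Pi q^i+e_u,\qquad |b_{u,i}|\le2\kappa,\quad|e_u|\le2\kappa\,\varepsilon(q).$$
These data can be chosen measurably in $q$. Take the first finite subset of $\mathcal Z$ that works, and apply measurable selection to the compact set of solutions.

Let $\bar b_i$ and $\bar e$ be the $w$-averages of $b_{u,i}$ and $e_u$. Then $\sum_i\bar b_i\Pi q^i=-\bar e$. Define
$$\alpha_u(x)=w_u\Big(1+\sum_{i=1}^m(b_{u,i}-\bar b_i)h_i(x)\Big).$$
These numbers are nonnegative and sum to one over $u$. Summing the coordinates in (R2) gives $\mathbb E[h_i|T]=0$, so $\mathbb P(U=u|T)=w_u$. By (R2), on $\{U=u\}$,
$$v=q+\sum_i(b_{u,i}-\bar b_i)\Pi q^i=z_u-e_u+\bar e .$$
We have $D(v\|z)\le\sum_y(v_y-z_y)^2/z_y$, and all codewords have coordinates at least $p_0/2$. So (1) and (R1) give
$$I(T;Y|U)\le C\,\mathbb E\,\varepsilon(q(T))^2\le C\Phi. \tag{11}$$
By Lemma 6 in Appendix C, a deterministic encoder produces the same law of $(T,U,Y)$.

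#### 4) The integral

**Lemma 5.** Let $\lambda=r^{m+2a+\omega}$ with $0<r\le1/2$. Then $\Phi\le Cr^{m+2a}L(r)$, where $L(r)=\log(1/r)$ if $M$ is exceptional and $L(r)=1$ otherwise.

*Proof.* By (8) and Lemma 3(i),
$$\varepsilon(q)^2\le C\,(\lambda/V_j(q))^{\theta_j}\qquad(0\le j\le m). \tag{12}$$

Sort the coordinates of $q$, and let $d_1\ge\dots\ge d_m$ be the gaps between consecutive ones, arranged by size. Up to a null set, $\Delta$ splits into finitely many pieces on which the $d_i$ are affine coordinates. Write $d_i=\rho_0\cdots\rho_{i-1}$ with $\rho_h\in(0,1]$. On each piece, the volume element is a constant times
$$\prod_{h=0}^{m-1}\rho_h^{m-h}\,\frac{d\rho_h}{\rho_h}.$$

We claim that
$$V_j(q)\ge\prod_{h=0}^{m-1}\rho_h^{\nu(j-h)}. \tag{13}$$
Cut the sorted coordinates at the $j$ largest gaps, and choose one coordinate from each of the $j+1$ blocks. If $d_i$ is the largest gap separating two chosen coordinates, their distance is at least $\rho_0\cdots\rho_{i-1}$. The factor $\rho_h$ occurs in this bound only if none of the $h$ largest gaps separates the pair. For $h\le j$, those gaps divide the chosen coordinates into $h+1$ nonempty groups. There are then at most $\binom{j+1-h}{2}=\nu(j-h)$ such pairs, and for $h>j$ there are none. This proves (13).

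Our choice of $\lambda$ gives $(\lambda/r^{\nu(j)})^{\theta_j}=r^{2a}$ for both $j=a-1$ and $j=a$. For $\tau\in[0,1]$, put
$$g_\tau(h)=(1-\tau)\,\theta_{a-1}\nu(a-1-h)+\tau\,\theta_a\nu(a-h).$$
A weighted geometric mean of these two cases of (12), together with (13), yields
$$\varepsilon(q)^2\le C\,r^{2a}\,(\rho_0/r)^{-g_\tau(0)}\prod_{h=1}^{m-1}\rho_h^{-g_\tau(h)}. \tag{14}$$

By (4), $g_0(0)<m\le g_1(0)$. So $g_{\tau^*}(0)=m$ for a unique $\tau^*\in(0,1]$, and $\tau^*=1$ exactly when $M$ is exceptional.

For $1\le h<m$ and $1\le j\le m$, we have $\nu(j-h)<(1-h/m)\nu(j)$. This is immediate for $h\ge j$. For $h<j$, it follows from $\nu(j-h)/\nu(j)<1-h/j$. Consequently $g_\tau(h)<m-h$ for all $1\le h<m$ when $\tau=\tau^*$, and hence also when $\tau$ is close to $\tau^*$.

For such $\tau$, the integrals of (14) over $\rho_1,\dots,\rho_{m-1}$ converge. What remains is
$$C\,r^{m+2a}\int(\rho_0/r)^{m-g_\tau(0)}\,\frac{d\rho_0}{\rho_0}.$$
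On $(0,r]$, take $\tau$ slightly below $\tau^*$, which makes the integral bounded. On $(r,1]$, take $\tau$ slightly above $\tau^*$ if $\tau^*<1$, which again makes it bounded. If $\tau^*=1$, take $\tau=1$ there, and the integral is $\log(1/r)$. ∎

By (10), (11) and Lemma 5, the encoder has at most $Cr^{-\omega}L(r)$ cells and loss at most $Cr^{m+2a}L(r)$. With $C'$ a large constant, choose
$$r=\begin{cases}(C'/k)^{1/\omega},&M\text{ not exceptional},\\ (C'\log k/k)^{1/\omega},&M\ge3\text{ exceptional},\\ e^{-k/C'},&M=2\ \ (\text{where }\omega=0).\end{cases}$$
In each case there are at most $k$ cells, and the loss has the stated bound. ∎

### C. Proof of Theorem 3

Repeat steps 2 and 3 with $\varepsilon(q)=0$ and $E(q)=K(q)$, using only points $q$ whose coordinates are distinct. These are exactly the points at which $K(q)$ has nonempty interior, and $q(T)$ is almost surely one of them. Lemma 3(ii) gives (9). It also shows that every point of $\Delta\cap(q+\kappa_0K(q))$ again has distinct coordinates.

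The maximal set $\mathcal Z$ is now countable, and Lemma 4 holds with the same proof. Every $e_u$ is zero, so $v=z_U$ and $I(T;Y|U)=0$.

Disjointness gives $\sum_u\operatorname{vol}K(z_u)\le\delta^{-m}\operatorname{vol}\Delta$. Gibbs' inequality, (9) and Lemma 3(i) then give
$$H(U)\le C+\mathbb E\log\frac1{\operatorname{vol}K(z_U)}\le C+\sum_{y<y'}\mathbb E\log\frac1{|q_y(T)-q_{y'}(T)|}.$$
The right side is finite by (R1). Lemma 6 makes the encoder deterministic. ∎

## Appendix A. Proof of Proposition 1

An invariant encoder has $v=q(T)$. By (R1), $k$ balls of radius $ck^{-1/(M-1)}$ contain $q(T)$ with probability at most $1/2$. Pinsker's inequality and (1) give the lower bound. For the upper bound, quantize $q(T)$ by cubes of side $Ck^{-1/(M-1)}$, choose the codewords in its support, and use $D(q\|z)\le|q-z|^2/p_0$.

Zero loss with a countable alphabet would force $q(T)=z_U$ to have a discrete law, contrary to (R1). The statement for $\mathcal D_k^{\rm IS}$ is the case $T=X$. ∎

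## Appendix B. Proof of Proposition 2

Take $N=\{t:|s(t)|\le r_0\}$ with $r_0$ small. Condition (J1) is assumed, and (J2) holds with $F_x(\sigma)=\operatorname{softmax}(\beta(x)\sigma)$. The mean value theorem gives $q_y-q_{y'}\ge c(S_y-S_{y'})$ when $S_y\ge S_{y'}$, which implies (J3). Condition (R3) holds because $\beta$ is nonatomic and independent of $T$.

The derivative of $s\mapsto\operatorname{softmax}(\beta s)$ is $\beta(\operatorname{diag}p-pp^{\top})$. It is positive definite on $H_M$, uniformly for bounded $s$ and for $\beta$ in its range. So this map and its average over $\beta$ have Lipschitz inverses on bounded sets of scores. Hence $p(X)$ and $q(T)$ have bounded densities. Their coordinates are bounded below, which proves (R1) for both.

For (R2), fix $i$ and a value $s$ of $S$. Put
$$Z(\beta)=\sum_ye^{\beta s_y},\qquad f(\xi)=\Big(\mathbb E\,\frac{e^{\beta\xi}}{Z(\beta)}\Big)^i-\frac1M\sum_yq_y^i .$$
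Then $f(s_y)=(\Pi q^i)_y$. We seek a bounded function $g$ with $\mathbb E[g(\beta)e^{\beta s_y}]=f(s_y)$ for all $y$, because $h_i=g(\beta)Z(\beta)$ then satisfies (R2).

For $0\le j<M$, let $\chi_j(\beta)$ be the divided difference of $\xi\mapsto e^{\beta\xi}$ at $s_1,\dots,s_{j+1}$, with repeated nodes allowed. By Newton's interpolation formula, it suffices to solve
$$\mathbb E[g(\beta)\chi_j(\beta)]=f[s_1,\dots,s_{j+1}]\qquad(0\le j<M). \tag{15}$$
The right sides are bounded uniformly in $s$, since the derivatives of $f$ up to order $M-1$ are.

Each $\chi_j$ is entire, with $\chi_j(\beta)=\beta^j/j!+O(\beta^{j+1})$ at $0$. So a nontrivial linear combination of the $\chi_j$ has finitely many zeros in the range of $\beta$. The Gram matrix $(\mathbb E\chi_j\chi_{j'})$ is therefore positive definite for every $s$. It is continuous in $s$, so its inverse is bounded on bounded sets. Solving (15) in the span of the $\chi_j$ gives a function $g$ that is continuous in $s$ and uniformly bounded. ∎

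## Appendix C. Removing Randomization

The next lemma is a known conditional form of purification [16]. For completeness we prove it, using the extreme point argument of Lindenstrauss [17].

**Lemma 6.** Under (R3), every encoder with a countable alphabet can be replaced by a deterministic one without changing the law of $(T,U,Y)$.

*Proof.* Consider the sequences $(\alpha'_u)$ in $L^\infty(\mu_X)$ that satisfy
$$\alpha'_u\ge0,\qquad \sum_u\alpha'_u\le1,\qquad \mathbb E[\alpha'_up\mid T]=\mathbb E[\alpha_up\mid T]\ \text{ for all }u.$$
The last condition forces $\sum_u\alpha'_u=1$ and fixes the law of $(T,U,Y)$. This set is nonempty, convex and compact in the product of the weak* topologies. It therefore has an extreme point $\alpha'$.

Suppose that $\alpha'$ is not deterministic. Then there are $u\ne u'$, a number $\delta>0$ and a set $A$ of positive probability on which $\alpha'_u,\alpha'_{u'}\ge\delta$. By (R3), conditional quantiles of a Borel embedding of $X$ into $\mathbb R$ split $A$ into sets $A_0,\dots,A_M$ of equal conditional probability given $T$.

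The $M+1$ vectors $\mathbb E[\mathbf 1_{A_j}p\mid T]\in\mathbb R^M$ satisfy a linear relation. Choose its coefficients $l_j(T)$ measurably, with $\max_j|l_j|=1$. The function $f=\delta\sum_jl_j(T)\mathbf 1_{A_j}$ is nonzero and has $\mathbb E[fp\mid T]=0$. Replacing $(\alpha'_u,\alpha'_{u'})$ by $(\alpha'_u\pm f,\ \alpha'_{u'}\mp f)$ contradicts extremality. ∎
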